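# WHICH AVERAGE GAP PAYS FOR DELAY? A CHARACTERIZATION FOR EVERY FEEDBACK GRAPH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study stochastic online learning with delayed graph feedback. Under a delay $d$, a learner that starts from a distribution $w$ pays $d\Delta_w$ before it sees any loss, where $\Delta_w$ is the $w$-weighted average gap. We ask on which graphs, and for which $w$, this is the whole cost of the delay. For every undirected graph on $K$ vertices and every $w$ meeting two mild conditions, we determine, up to universal constants, the factor by which regret must exceed the usual learning term plus $d\Delta_w$. The answer compares the poorly observed independent sets of the graph with a Rényi-type graph entropy. It shows that the plain average gap suffices on all regular graphs and all graphs of polylogarithmic average degree. On some of these graphs, this improves the best known delay term by a factor of order $\sqrt K$. The optimal factor is compatible with an adversarial guarantee. However, no polynomial-time algorithm attains it on all graphs unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

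## 1 INTRODUCTION

Under graph feedback, an action also reveals the losses of its neighbors (Mannor & Shamir, 2011). If these observations are delayed by $d$ rounds, the first $d$ decisions are blind. A learner whose blind decisions have average distribution $w$ pays $d\Delta_w$ for them, where $\Delta_w=\sum_i w_i\Delta_i$ and $\Delta_i$ is the gap of arm $i$. A weighted average gap is therefore the best delay coefficient one can hope for. Uniform weights give the average gap $\Delta_{\mathrm{avg}}$.

Schlisselberg et al. (2025) attain the coefficient $\Delta_{\mathrm{avg}}$ for bandits. Anonymous (2026) gives a best-of-both-worlds algorithm for general graphs. Its coefficient $\Delta_G^\pi$ is the expected average gap of a random greedy independent set, maximized over the possible sets of surviving arms. This is $O(\Delta_{\mathrm{avg}})$ for bandits and for full information. The same paper shows that $\Delta_{\mathrm{avg}}$ fails by a doubly logarithmic factor on a clique with one leaf, and leaves open whether $\Delta_G^\pi$ is necessary. These three families of graphs do not reveal which property of a graph matters.

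We therefore ask: *given a feedback graph, which averages of the gaps can serve as its delay coefficient, and what does each of the others cost?*

Table 1: The price (2) of an average, with $\rho=1$. Earlier results are from Schlisselberg et al. (2025) and Anonymous (2026).

| Graph | Weights | Earlier | This paper |
|---|---|---|---|
| Bandit or complete | uniform | $O(1)$ | $\Theta(1)$ |
| Regular, or polylogarithmic average degree | uniform | — | $\Theta(1)$ |
| Any | random maximal independent set | only with a maximum over sets | $\Theta(1)$ |
| Clique with a leaf | uniform | $\Omega(\log\log K)$ | $\Theta(\log\log K)$ |
| Any | any weighting (Section 2) | — | $\Theta(\Phi)$, see (4) |

**Approach.** A learner that plays $w$ learns slowly about the arms that $w$ rarely observes, so it must probe them. It can charge the probes to two accounts. First, the learning term pays for multiplying an arm's sample size by a small power of a logarithm in each delay period. Second, the learning term and $d\Delta_w$ cannot both be small: their product is at least of order $d\kappa$, where $\log\kappa$ is a graph entropy. This gives a budget that is available on every instance. Using the better account in each period yields a scalar recursion, and the price is the number of steps of this recursion. Our lower bound forces the same recursion on every learner, using a prior that spreads the gaps of an independent set over many scales.

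**Contributions.** Theorem 1 determines the price of each weighting on each graph, including its trade-off with the learning term. Corollary 2 evaluates it on natural classes and shows that $\Delta_G^\pi$ is not necessary. Proposition 3 adds an adversarial guarantee. Theorem 4 shows that attaining the optimal price on every graph is computationally hard.

## 2 SETTING AND MAIN RESULTS

The known graph $G$ on $[K]$, $K\ge2$, is undirected and has all self-loops. Write $N(i)$ for the closed neighborhood of $i$ and $\alpha$ for the independence number. In round $t$ the learner plays $I_t$. At the end of round $t+d_t$ it receives $t$ and $(\ell_{t,j})_{j\in N(I_t)}$. The delays are fixed in advance, and $\sigma_{\max}=\max_{t\le T}|\{s\le t:s+d_s>t\}|$.

Loss vectors in $[0,1]^K$ are i.i.d., with means $\mu_i$, a unique best arm $i^*$, and gaps $\Delta_i=\mu_i-\mu_{i^*}$. The regret is $R_T=\mathbb E\sum_{t\le T}\Delta_{I_t}$. The learning term is governed by

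$$H=H_G(\Delta)=\max\Big\{\sum_{i\in S}1/\Delta_i:\ S\subseteq[K]\setminus\{i^*\}\text{ independent}\Big\}\ge1 .$$

**The price of an average.** For a distribution $p$, let $Q_i(p)=\sum_{j\in N(i)}p_j$ be the probability of observing $i$. A *weighting* is a distribution $w$ with $w_i\le1/2$ and $q_i:=Q_i(w)\ge1/K$ for all $i$. The uniform distribution is a weighting on every graph. For a slack parameter $\rho\ge1$, let

$$\mathrm{Bench}=\rho\,H\log^2(eKT)+\Delta_w d. \tag{1}$$

For $\rho=1$, uniform $w$ and $T\ge\max\{K,d\}$, this is the benchmark of Anonymous (2026) up to a constant factor. The price of $w$ is

$$P(G,w)=\sup_{T,d\ge1}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \frac{R_T}{\mathrm{Bench}}, \tag{2}$$

where all delays equal $d$ and the algorithm knows $G,w,\rho,T,d$.

**Graph quantities.** Call $y\in(0,1]^K$ *feasible* if $\sum_{i\in S}y_i\le1$ for every independent set $S$, and define

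$$\kappa=\inf_{y\text{ feasible}}\ \sum_i \frac{w_i}{y_i}. \tag{3}$$

On a disjoint union of cliques $C$, Cauchy–Schwarz gives $\kappa=(\sum_C\sqrt{w(C)})^2$. In that case $\log\kappa$ is the Rényi entropy of order $1/2$ of the clique masses.

Let $\Lambda=\rho\log(16K)>3$. For a nonempty independent set $S$, let

$$u_S=\log_\Lambda\frac{1}{\kappa\max_{i\in S}q_i},\qquad z_S=\log_\Lambda\frac{|S|}{\kappa}.$$

These measure how poorly $S$ is observed and how large it is, both relative to $\kappa$. Finally, let

$$\Phi=\max_S\phi(u_S,z_S),\qquad \phi(u,z)=1+[\min\{u,z\}]_++\log\Big(1+\frac{[u]_+}{1+|z|}\Big). \tag{4}$$

Since $\phi(u,z)\le1+2[u]_+$ and $\kappa\ge1$, we always have $\Phi\le1+2\log_\Lambda K$.

**Theorem 1 (The price on every graph).** *There are universal constants $c,C>0$ such that, for every graph $G$, weighting $w$ and $\rho\ge1$,*

$$c\,\Phi\le P(G,w)\le C\,\Phi .$$

*For arbitrary delays with $\sigma_{\max}\le d$, Algorithm 1 satisfies*

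$$R_T=O\Big(\Phi\big(\Delta_wd+\Lambda H\log(eKT)\big)+H\log(eKT)\log(eT)\Big). \tag{5}$$

**Corollary 2 (Examples).** *Let $\rho=1$. In (b)–(d), let $w$ be uniform, and let $\deg_{\min}$ and $\deg_{\mathrm{avg}}$ be the minimum and the average of $|N(i)|$.*

*(a) If a weighting has the form $w=\mathbb E\,\mathrm{Unif}(J)$ for a random maximal independent set $J$, then $P=\Theta(1)$. This covers every fixed $J$ with $|J|\ge2$, and the random greedy set of $G$.*

*(b) $P=O(1+\log_\Lambda(\deg_{\mathrm{avg}}/\deg_{\min}))$.*

*(c) If $\alpha\le\Lambda^{O(1)}$, then $P=\Theta(\log(2+\log_\Lambda(K/\deg_{\min})))$.*

*(d) Let $G$ consist of $\Theta(\sqrt K)$ equal cliques and $\Theta(K^\gamma)$ isolated vertices, for fixed $\gamma\in[0,1)$. Then $P$ is $\Theta(1)$ for $\gamma<\frac12$, $\Theta(\log\log K)$ for $\gamma=\frac12$, and $\Theta(\log K/\log\log K)$ for $\gamma>\frac12$.*

Part (a) removes the maximum over surviving sets from $\Delta_G^\pi$. Part (c) shows that the lower bound of Anonymous (2026) is exact on its own graph.

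Part (b) gives a polynomial separation. Take the regular graph formed by $s$ cliques of size $s+1$ and one complete bipartite graph with sides of size $s$. Give gap $1$ to the bipartite vertices and gap $1/s$ to all other suboptimal arms. Half of every maximal independent set lies in the bipartite part, so $\Delta_G^\pi\ge1/2$. Our coefficient is $O(\Delta_{\mathrm{avg}})=O(K^{-1/2})$, with the same learning term when $T\ge K$.

**Proposition 3 (Best of both worlds).** *Let $\sigma_{\max}\le d$. A variant of Algorithm 1 satisfies (5) for stochastic losses and has pseudo-regret $O(\sqrt{\alpha T\log(eKT)}+\sqrt{dT\log K})$ against an oblivious adversary.*

**Theorem 4 (Computational gap).** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $w$ be uniform, let $\rho=1$, and fix $p\ge1$. Suppose that a randomized algorithm with input $(G,T,d)$ runs in time polynomial in $K$ and $T$, and satisfies $R_T\le\log^p(16K)\,\mathrm{Bench}$ on all graphs and instances. Then there are arbitrarily large graphs with $P(G,w)=O(1)$ on which its worst ratio $R_T/\mathrm{Bench}$ is $\Omega(\log K/\log\log K)$.*

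## 3 ALGORITHM

### 3.1 Batches and live arms

Let $L=8\log(3KT^2)$. Each arm has an interval $[\underline\mu_i,\overline\mu_i]$, initially $[0,1]$, of width $W_i$.

For $n\ge d$, the procedure $\mathrm{Batch}(p,n)$ plays $2n$ independent draws from $p$. At least $n$ of these rounds have reported when it ends, and it keeps the earliest $n$ of those. Suppose they contain $n_i\ge1$ observations of arm $i$, with mean $\hat\mu_i$. The interval of $i$ is then intersected with $[\hat\mu_i\pm\sqrt{L/(16n_i)}]$, unless the result would be empty.

The set of *live* arms is

$$\mathcal A=\{i:\ \underline\mu_i-\min_j\overline\mu_j\le2W_i\}.$$

It is nonempty, and it only shrinks because the intervals are nested.

### 3.2 Probing poorly observed arms

For $k\ge0$, initialize the *level* $r_k=\Lambda^{-2^k}/\kappa$. Place each arm $i$ permanently in the class $V_k$ with the smallest $k$ such that $q_i\ge r_k$. The number $k_0$ of nonempty classes is at most $2+\log_2\Lambda$. Let $a=\Lambda^{1/4}$.

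**Algorithm 1.** Input: $G,w,\rho,T,d$. Stop after round $T$.

1. Run $\mathrm{Batch}(w,d)$ and open all nonempty classes.
2. For each open class $k$, choose a maximal independent set $J_k$ of $G[V_k\cap\mathcal A]$ and set
$$s_k=a\max\{|J_k|\,r_k,\ \sqrt{\kappa r_k}\}.$$
Close the class if $J_k=\varnothing$ or $s_k>1/k_0$.
3. If no class is open, go to step 4. Otherwise, summing over open classes, run $\mathrm{Batch}(p,d)$ with
$$p=\sum_k s_k\,\mathrm{Unif}(J_k)+\Big(1-\sum_k s_k\Big)w .$$
Set $r_k\leftarrow s_k/|J_k|$ for each open class and return to step 2.
4. For $n=d,2d,4d,\dots$, choose a maximal independent set $J$ of $G[\mathcal A]$ and run $\mathrm{Batch}(\mathrm{Unif}(J),n)$.

We call steps 1–3 the *warm-up*. The two terms in $s_k$ correspond to the two accounts described in Section 1.

## 4 ANALYSIS

### 4.1 The entropy and the recursion

**Lemma 5.** *(i) $1\le\kappa\le\alpha$. (ii) Every instance has $\kappa\le4H\Delta_w$. (iii) For every random independent set $J$, $\sqrt\kappa\ge\sum_i\sqrt{w_i\,\mathbb P(i\in J)}$. In particular,*

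$$\sqrt\kappa\ge\sum_i\frac{w_i}{\sqrt{q_i}}\ge\langle w,q\rangle^{-1/2}.$$

*Proof.* (i) Feasible vectors have $y_i\le1$, and $y_i\equiv1/\alpha$ is feasible.

(ii) Let $\Delta_{\min}$ be the least positive gap. Since $1/\Delta_{\min}\le H$, the vector $y_i=1/(2H\max\{\Delta_i,\Delta_{\min}\})$ is feasible. Its value is $2H(\Delta_w+w_{i^*}\Delta_{\min})$. Since $w_{i^*}\le1/2$, we have $w_{i^*}\Delta_{\min}\le\Delta_w$.

(iii) Feasibility gives $\sum_i\mathbb P(i\in J)y_i\le1$, and Cauchy–Schwarz gives the first claim. Now give each arm with $w_i>0$ an independent exponential clock of rate $w_i$. The arms that ring first in their own neighborhoods form an independent set with $\mathbb P(i\in J)=w_i/q_i$. The last inequality is Jensen's. ∎

For $c>0$, let $\tau_c(u,z)$ be the least $j\ge0$ such that the $j$-th iterate of

$$f(x)=\min\{x,\ x/2+z\}-c, \tag{6}$$

started at $u$, is nonpositive. Appendix A proves the following elementary fact.

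**Lemma 6.** *$1+\tau_c(u,z)=\Theta(\phi(u,z))$, with constants depending only on $c$.*

### 4.2 The warm-up

**Lemma 7.** *For any losses, the warm-up has $O(\Phi)$ batches.*

*Proof.* Fix a class $k$ and a maximum independent set $S$ of $G[V_k]$. The quantity $x=\log_\Lambda(1/(\kappa r_k))$ starts at $2^k$. Each update replaces it by

$$\min\{x,\ x/2+\log_\Lambda(|J_k|/\kappa)\}-\tfrac14\ \le\ \min\{x,\ x/2+z_S\}-\tfrac14 .$$

Once $x\le0$, we have $s_k\ge a>1$ and the class closes. Since (6) is increasing in $x$, the class is probed in at most $\tau_{1/4}(2^k,z_S)$ batches. For $k=0$ this is at most $4$. For $k\ge1$ we have $2^k<2u_S$, so $\phi(2^k,z_S)\le2\phi(u_S,z_S)$, and Lemma 6 applies. ∎

Given the history before a batch, its kept rounds are fixed and form an i.i.d. sample. By Hoeffding's inequality, conditionally on the actions, a new interval misses its mean with probability at most $2e^{-L/8}$. If $nQ_i(p)\ge L$, a Chernoff bound gives $n_i\ge nQ_i(p)/2$ except with probability $e^{-L/8}$. A union bound over arms and batches gives a *good event* of probability at least $1-1/T$. On it, all intervals contain their means and, after each completed $\mathrm{Batch}(p,n)$,

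$$W_i\le\sqrt{L/(nQ_i(p))}. \tag{7}$$

The bound is trivial when $nQ_i(p)<L$. On the good event $i^*$ stays live, and the definition of $\mathcal A$ gives

$$\Delta_i\le3W_i+W_j+\Delta_j\qquad\text{for all } i\in\mathcal A,\ j\in[K]. \tag{8}$$

Put $B=ak_0\ge1$, so that $B^2=O(\Lambda)$, and let

$$b=\Delta_w+B^2LH/d .$$

Lemma 5(ii) and the AM–GM inequality give

$$B\sqrt{L\kappa/d}\le2\sqrt{\Delta_w\cdot B^2LH/d}\le b. \tag{9}$$

**Lemma 8.** *On the good event, every warm-up distribution has $\langle p,\Delta\rangle\le26b$. After the warm-up, every live arm has $W_i\le10b$.*

*Proof.* Let $\varepsilon_k=\sqrt{L/(dr_k)}$, at the current level. Whenever step 2 is executed, all live arms of $V_k$ have $W_i\le\varepsilon_k$. This follows from (7): initially $q_i\ge r_k$, and later each live arm of $V_k$ is observed by a member of $J_k$, which is played with probability at least $s_k/|J_k|$.

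After step 1, (7), Lemma 5(iii) and (9) give

$$\sum_jw_j(W_j+\Delta_j)\le\sqrt{L\kappa/d}+\Delta_w\le2b .$$

Averaging (8) over $j\sim w$ therefore yields

$$\Delta_i\le5\max\{\varepsilon_k,b\}\qquad(i\in V_k\cap\mathcal A). \tag{10}$$

*Cost.* An open class contributes $c_k=(s_k/|J_k|)\sum_{i\in J_k}\Delta_i$ to $\langle p,\Delta\rangle$. If $\varepsilon_k\le b$, then $c_k\le5bs_k\le5b/k_0$. Otherwise each suboptimal $i\in J_k$ has $\Delta_i\le5\varepsilon_k$, and hence $\Delta_i\le25\varepsilon_k^2/\Delta_i$. So $\sum_{i\in J_k}\Delta_i\le\min\{25\varepsilon_k^2H,\ 5\varepsilon_k|J_k|\}$. Applying these two bounds to the two terms of $s_k$ gives

$$c_k\le a\max\Big\{\frac{25LH}{d},\ 5\sqrt{\frac{L\kappa}{d}}\Big\}\le\frac{25b}{k_0}.$$

There are at most $k_0$ classes, and the mass on $w$ costs at most $\Delta_w\le b$.

*Accuracy.* Suppose class $k$ closes with $m=|J_k|\ge1$, so that $\max\{mr_k,\sqrt{\kappa r_k}\}>1/B$. If $\sqrt{\kappa r_k}>1/B$, then $\varepsilon_k\le b$ by (9). Otherwise $r_k\le1/B^2$ and $mr_k>1/B$, which forces $m\ge2$. If moreover $\varepsilon_k>b$, then (10) gives $H\ge(m-1)/(5\varepsilon_k)\ge m/(10\varepsilon_k)$. Hence

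$$\varepsilon_k^2<BLm/d\le10BLH\varepsilon_k/d\le10b\,\varepsilon_k .$$

In every case $\varepsilon_k\le10b$. ∎

### 4.3 Proof of the upper bound

Work on the good event. The warm-up costs $O(\Phi db)$ by Lemmas 7 and 8.

In step 4, let $\xi_j$ be the largest width of a live arm before the batch with $n=2^jd$, and put $e_j=2^jd\,\xi_j$. Comparing with $i^*$ in (8) shows that live arms have gaps at most $4\xi_j$. The batch thus costs at most $8e_j$, and it costs nothing once only $i^*$ is live. Until then, $H\ge\max\{1,|J|-1\}/(4\xi_j)$, so $|J|\le8H\xi_j$. By (7), $\xi_{j+1}^2\le8LH\xi_j/(2^jd)$, which gives

$$e_{j+1}\le\sqrt{32LHe_j}\le e_j/2+16LH .$$

Since $e_0\le10db$ and there are at most $1+\log_2T$ batches, step 4 costs $O(db+LH\log(eT))$.

These are pathwise bounds on $\sum_t\langle p_t,\Delta\rangle$, where $p_t$ is the distribution played in round $t$. The expectation of this sum is $R_T$, and the bad event adds at most $1$. As $db=O(\Delta_wd+\Lambda LH)$, we obtain (5), and hence $P\le C\Phi$. ∎

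**Underestimating $\kappa$.** The proof also applies if the algorithm uses any $\hat\kappa\in[1,\kappa]$, with $\Phi$ then evaluated at $\hat\kappa$. The choice $\hat\kappa=1/\langle w,q\rangle$ attains Corollary 2(b) in polynomial time. Its ratio is always $O(1+\log_\Lambda K)$, so the order in Theorem 4 is tight.

**Unknown delays.** Start with $d=1$, and restart with $d$ doubled whenever more than $d$ rounds of the current run are pending. There are $O(\log(eT))$ runs, their start times are deterministic, and their guesses sum to $O(1+\sigma_{\max})$. The regret is therefore $O(\Phi(\rho H\log^3(eKT)+\Delta_w\sigma_{\max}))$.

## 5 A MATCHING LOWER BOUND

### 5.1 Exploration must be slow

Suppose all arms of an independent set had the same gap. A learner could pool their samples and quickly decide whether probing them is safe. To prevent this, we draw their gaps independently from many scales.

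The construction takes the following data:

- an independent set $S$ of size $m$, and an arm $o$ with $N(o)\cap S=\varnothing$;
- scales $\delta_1\ge\dots\ge\delta_M\ge\eta>0$, and positive probabilities $\pi_1,\dots,\pi_M$ summing to one;
- offsets $g_i>0$ for $i\notin S\cup\{o\}$.

Draw $(\theta_v)_{v\in S}$ independently, with $\mathbb P(\theta_v=\delta_j)=\pi_j$. The instance $\nu_\theta$ has independent Bernoulli losses with means

$$\mu_o=\tfrac12,\qquad \mu_v=\tfrac12+\theta_v\ \ (v\in S),\qquad \mu_i=\tfrac12+g_i+\delta_1|N(i)\cap S|\ \ \text{otherwise}.$$

We require all means to be at most $3/4$. For $v\in S$, the instance $\nu_\theta^v$ is obtained by changing $\mu_v$ to $\frac12-\eta$. Let $V$ be uniform on $S$ and independent of $\theta$.

**Lemma 9.** *Let all delays equal $d$, and let $T=Md$. Suppose that $\mathbb E_\theta R_T(\nu_\theta)\le\bar R$, and that the numbers $\bar Y_j=4M\bar R/(m\pi_j\delta_j)$ satisfy*

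$$\bar Y_j\,\delta_{j+1}^2\le(16M)^{-2}\quad(j<M),\qquad \bar Y_M\le T/2. \tag{11}$$

*Then $\mathbb E_{\theta,V}R_T(\nu_\theta^V)\ge\eta T/4$.*

*Proof.* Let $Y_j$ count the rounds $t\le jd$ with $V\in N(I_t)$, and put $Y_0=\bar Y_0=0$. Let $\mathbb P_j$ be the law of the experiment under $\nu_\theta$, conditioned on $\theta_V=\delta_j$. Let $\mathbb P_-$ be its law under $\nu^V_\theta$.

Under $\nu_\theta$, every arm satisfies $\Delta_i\ge\sum_{v\in S\cap N(i)}\theta_v$. For $i\in S$ this uses the independence of $S$. Hence

$$\bar R\ge m\,\mathbb E[\theta_VY_M]\ge m\pi_j\delta_j\,\mathbb E_jY_M ,$$

and Markov's inequality gives $\mathbb P_j(Y_j>\bar Y_j)\le1/(4M)$.

Generate the observations of $V$, in order of play, from an i.i.d. list. Decisions up to round $jd$ use only feedback generated by round $(j-1)d$. Therefore the event

$$F_j=\{Y_{j-1}\le\bar Y_{j-1},\ Y_j>\bar Y_j\}$$

is determined by the first $\lfloor\bar Y_{j-1}\rfloor$ entries of the list, together with $V$, the other arms' losses and the learner's randomness. These last three are independent of the list and have the same joint law under $\mathbb P_j$ and $\mathbb P_-$.

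Since $\mathrm{kl}(\frac12-\eta,\frac12+\delta_j)\le(2\delta_j)^2/(3/16)\le32\delta_j^2$, Pinsker's inequality and (11) give

$$\mathbb P_-(F_j)\le\mathbb P_j(F_j)+4\delta_j\sqrt{\bar Y_{j-1}}\le\frac1{2M}.$$

If $Y_M>\bar Y_M$, then some $F_j$ occurs. So with $\mathbb P_-$-probability at least $1/2$, the best arm $V$ is played at most $T/2$ times. All other arms have gap at least $\eta$. ∎

### 5.2 Proof of the lower bound

First, $P\ge1/4$. With $T=d$ no feedback arrives, and some arm is played at most $d/2$ times in expectation. Give it loss $0$ and give all other arms loss $1$. Then $R_T\ge d/2$, while $\mathrm{Bench}\le2d$ for large $d$.

Let $S_0$ attain the maximum in (4). Put $r=\max_{i\in S_0}q_i$ and $M=\tau_{22}(u_{S_0},z_{S_0})-1$. By Lemma 6, it suffices to prove $P\ge M/40$ when $M\ge1$. Note that $M\le u_{S_0}\le\Lambda$.

*Scales.* Let $x_1=u_{S_0}$, and obtain $x_{j+1}$ from $x_j$ by (6) with $c=22$ and $z=z_{S_0}$. Put $h_j=\Lambda^{x_j/2}$. Then $\sqrt K\ge h_1=(\kappa r)^{-1/2}\ge\dots\ge h_{M+1}>1$, and

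$$\Lambda^{22}\kappa h_{j+1}^2=\min\{\kappa h_j^2,\ |S_0|h_j\}. \tag{12}$$

Take $d=\lceil(K\Lambda)^{20}\rceil$ and $T=Md$, and let $\lambda=\rho\log^2(eKT)$. Since $eKT\le(K\Lambda)^{22}$ and $\log(K\Lambda)\le2\Lambda$, we have $\lambda\le44^2\Lambda^3\le\Lambda^{10}$. Set

$$\varepsilon=\sqrt{\lambda\kappa/d},\qquad\delta_j=\varepsilon h_j,\qquad\eta=\varepsilon .$$

*Instances.* Choose $S\subseteq S_0$ of size $m=\min\{|S_0|,\lfloor\kappa h_1\rfloor\}$. Then

$$\sum_iw_i|N(i)\cap S|=\sum_{v\in S}q_v\le mr\le1/h_1<1, \tag{13}$$

so a suitable arm $o$ exists. Let $\pi_j=M^{-1}\min\{1,\kappa h_j/m\}$ for $j\ge2$, and let $\pi_1\ge1/M$ be the remaining mass.

Choose a feasible $y$ with $\sum_iw_i/y_i\le2\kappa$, and let $g_i=\varepsilon\min\{1/(\kappa y_i),K\}$. Then $\sum_iw_ig_i\le2\varepsilon$, and $\sum_{i\in I}1/g_i\le(\kappa+1)/\varepsilon$ for every independent set $I$. All means are at most $\frac12+\varepsilon(K+K^{3/2})\le\frac34$.

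*The benchmark.* By (13), both $\nu_\theta$ and $\nu_\theta^V$ satisfy

$$\Delta_w\le4\varepsilon,\qquad H\le\frac{\kappa+2}{\varepsilon}+\sum_{v\in S}\frac1{\theta_v}.$$

The last sum has expectation $m\sum_j\pi_j/\delta_j\le m/\delta_1+\kappa/\varepsilon\le2\kappa/\varepsilon$. Since $\lambda\kappa/\varepsilon=d\varepsilon$, the expected benchmark is at most $9d\varepsilon$ in both families.

*The contradiction.* Suppose that $R_T\le(M/40)\,\mathrm{Bench}$ on all instances. We may then take $\bar R=Md\varepsilon$ in Lemma 9. Using $m\ge\min\{|S_0|,\kappa h_j/2\}$ and (12),

$$\bar Y_j\le\frac{4M^3d}{\min\{mh_j,\kappa h_j^2\}}\le\frac{8M^3d}{\Lambda^{22}\kappa h_{j+1}^2}.$$

Thus $\bar Y_M\le T/2$. Also $\bar Y_j\delta_{j+1}^2\le8M^3\lambda\Lambda^{-22}\le(16M)^{-2}$, because $2048M^5\lambda\le\Lambda^{7+5+10}$. Lemma 9 gives an average regret of at least $Md\varepsilon/4$ on $\nu_\theta^V$, whereas the supposition allows only $9Md\varepsilon/40$. This completes the proof of Theorem 1. ∎

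The proof uses the form of the learning term only through $\lambda\le\Lambda^{O(1)}$. With larger constants, it applies to any fixed power of $\log(eKT)$ in (1).

## 6 RELATED WORK

**Delays and feedback graphs.** Additive delay terms for stochastic bandits appear in Joulani et al. (2013), Lancewicki et al. (2021) and Schlisselberg et al. (2025), and for linear bandits in Schlisselberg et al. (2026). The quantity $H$ appears in Lykouris et al. (2020) and Rouyer et al. (2022), and step 4 is standard elimination over independent sets. The closest work is Anonymous (2026). We take from it the form of the benchmark, the idea of making the neighbors of a hidden arm costly, and the view of a constant delay as a sequence of batches. Its algorithm needs neither $T$ nor $d$, whereas ours uses both. Cesa-Bianchi et al. (2026) classify feedback graphs under a different limit on adaptivity, switching costs.

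**Limited adaptivity.** The two branches of (6) correspond to the geometric and minimax grids of batched bandits (Perchet et al., 2016; Gao et al., 2019). Here the graph and the weighting determine where each branch starts and ends. Independent multiscale priors were used for round lower bounds in best-arm identification by Tao et al. (2019).

**Graph entropy.** Replacing the arithmetic mean in (3) by a geometric mean and taking logarithms gives the entropy of the antiblocker of the stable set polytope. This is the dual of Körner's graph entropy (Körner, 1973; Csiszár et al., 1990). Noorzad et al. (2018) study a Rényi variant of order two. The clock argument in Lemma 5 is the standard weighted Caro–Wei argument, also used by Anonymous (2026).

## 7 CONCLUSION

An average of the gaps can serve as the delay coefficient exactly when the independent sets that it observes poorly are small compared with $\kappa$, in the sense of (4). The same formula gives the price of every other weighting. Our results hold up to constant factors, for undirected graphs, a unique best arm and a known horizon. An unknown delay costs one more logarithm in the learning term. We do not know whether that logarithm is needed, or what replaces (4) on directed graphs.

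## A THE RECURSION AND THE EXAMPLES

*Proof of Lemma 6.* For $u\le0$, both $1+\tau_c$ and $\phi$ equal one. Let $u>0$, and write $\tau=\tau_c(u,z)$ and $x_j=f^j(u)$.

*Upper bound.* Iterating $f(x)\le x/2+z-c$ gives $x_j\le2^{-j}u+(2-2^{1-j})(z-c)$. If $z\le0$, this yields $\tau\le1+\log_2(1+u/(|z|+c))$. If $z>0$, then $x_j\le\min\{u,1+3z\}$ at $j=\lceil\log_2(1+u/(1+z))\rceil$, and each further step subtracts at least $c$.

*Lower bound.* For $x\ge0$ we have $f(x)\ge x/2-|z|-c$. Hence $0\ge x_\tau\ge2^{-\tau}u-2(|z|+c)$, which bounds the logarithmic term of $\phi$ by $O(1+\tau)$. If $z>0$, then $f$ is increasing and equals $x-c$ for $x\le2z$, so $\tau\ge\min\{u,z\}/c$. ∎

*Proof of Corollary 2.* (a) For feasible $y$, Cauchy–Schwarz gives $\sum_iw_i/y_i=\mathbb E[|J|^{-1}\sum_{i\in J}1/y_i]\ge\mathbb E|J|$. Since $J$ dominates $G$,

$$q_i\ge\mathbb E[1/|J|]\ge1/\mathbb E|J|\ge1/\kappa\ge1/K .$$

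So every $u_S\le0$. It remains to check that $w_i\le1/2$ for the random greedy set. If $N(i)=[K]$, then $w_i=1/K$. Otherwise $i\in J$ implies $|J|\ge2$.

(b) Lemma 5(iii) gives $\kappa\ge K/\deg_{\mathrm{avg}}$, so $u_S\le\log_\Lambda(\deg_{\mathrm{avg}}/\deg_{\min})$.

(c) Both $\kappa$ and $|S|$ lie in $[1,\alpha]$. Thus $|z_S|=O(1)$ for all $S$, and $\max_Su_S=\log_\Lambda(K/\deg_{\min})-O(1)$.

(d) The formula for disjoint cliques gives $\kappa=\Theta(K^{\max\{1/2,\,2\gamma-1\}})$. Sets that meet a large clique have $u_S\le O(1)$, and sets of isolated vertices have $u_S=\Theta(\log_\Lambda K)$. Over the latter sets, the largest $z_S$ is $-\Theta(\log_\Lambda K)$, $\pm O(1)$ and $\Theta(\log_\Lambda K)$ in the three cases. Substitute these into (4). ∎

## B PROOF OF PROPOSITION 3

We use two results of Anonymous (2026). They concern one epoch of that paper's Algorithm 1, with length $N\ge2K$ and confidence parameter $\lambda_N=\log(16KN^5)$, started from arbitrary nonempty intervals. Over its first $n\le N$ rounds, conditionally on the past:

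- **Oblivious losses** (its Proposition 21, with no skipped rounds). The expected regret against any arm is $O(\sqrt{\alpha n\lambda_N}+1+\sqrt{D_n\log K})$, where $D_n=\sum_{s\le n}\min\{d_s,n-s\}$.
- **Stochastic losses** (its Lemma 9 and Corollary 17). If the intervals contain the means, the expected regret is $O(H\lambda_N\log(en)+\xi(1+\sigma_{\max}))$.

Here $\xi=\max\{\overline\Delta_i:\overline\Delta_i>2\underline\Delta_i\}$, where $\underline\Delta_i=[\underline\mu_i-\min_j\overline\mu_j]_+$ and $\overline\Delta_i=\overline\mu_i-\min_j\underline\mu_j$ are computed from the initial intervals. We replace step 4 by such an epoch, with $N=\max\{T,2K\}$, started from the intervals of the warm-up.

*Oblivious losses.* By Lemma 7, the warm-up costs at most $\min\{T,O(\Phi d)\}=O(\sqrt{dT\log K})$, since $\Phi=O(\log K)$. Counting pending rounds at each time gives $D_n\le dT$. The first result then completes the adversarial bound.

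*Stochastic losses.* It suffices to show that $\xi\le40b$ on the good event. Let $W_*=\min_j\overline\mu_j-\min_j\underline\mu_j$. An arm minimizing $\underline\mu_j$ is live and has width at least $W_*$, so $W_*\le10b$ by Lemma 8.

Every arm has $\overline\Delta_i\le\underline\Delta_i+W_i+W_*$. So $\overline\Delta_i>2\underline\Delta_i$ implies $\underline\Delta_i<W_i+W_*$ and $\overline\Delta_i<2(W_i+W_*)$. If $i$ is live, then $W_i\le10b$. Otherwise $2W_i<\underline\Delta_i$, which gives $W_i<W_*$. In both cases $\overline\Delta_i\le40b$. ∎

## C PROOF OF THEOREM 4

We use the following result (Håstad, 1999; Zuckerman, 2007). Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm distinguishes $n$-vertex graphs $F$ with $\alpha(F)\le n^{0.1}$ from those with $\alpha(F)\ge n^{0.9}$. Below, $n$ is sufficiently large.

Given $F$, take $n$ copies of it and join all pairs of vertices in different copies. Add a set $S$ of $m=\lceil n^{0.7}\rceil$ isolated vertices. The resulting graph $G$ has $K=n^2+m$ vertices.

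*If $\alpha(F)\ge n^{0.9}$, the price is constant.* Apply Lemma 5(iii) to a maximum independent set of a random copy. This gives $\kappa\ge n\alpha(F)^2/K\ge n^{0.8}/2$. Nonisolated vertices have $q_i\ge1/3$, so an independent set $I$ containing one has $u_I\le0$. A set $I\subseteq S$ has $z_I\le\log_\Lambda(4n^{-0.1})<0$ and $u_I\le\log_\Lambda K=O(|z_I|)$. Hence $\Phi=O(1)$.

*Test instances.* Put

$$\beta=n^{0.1},\quad D=\log^{p+4}n,\quad M=\lfloor0.15\log_Dn\rfloor,\quad d=n^2,\quad T=Md,$$

and let $\lambda=\log^2(eKT)$, $\varepsilon=\sqrt{\lambda\beta/d}$ and $h_j=(m/\beta)D^{1-j}$. Use the construction of Section 5.1 with any nonisolated arm $o$ and

$$g_i=\varepsilon,\qquad\delta_j=\varepsilon h_j,\qquad\eta=\varepsilon n^{0.45}=\sqrt{\lambda n/d},\qquad\pi_j=D^{1-j}/M\ \ (j\ge2).$$

The remaining mass $\pi_1$ is at least $1/M$. We have $h_M\ge n^{0.45}$, so $\delta_M\ge\eta$, and all means are at most $3/4$. Every $\nu_\theta$ has $\Delta_w\le\varepsilon+\delta_1m/K\le2\varepsilon$. Also $\mathbb E\sum_v1/\theta_v\le2\beta/\varepsilon$.

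*The reduction.* If $\alpha(F)\le\beta$, then $\mathbb E_\theta H\le3\beta/\varepsilon$, and the expected benchmark is at most $5d\varepsilon$. The assumed guarantee gives

$$\mathbb E_\theta R_T(\nu_\theta)\le R_0:=5d\varepsilon\log^p(16K).$$

The sum of the gaps played lies in $[0,T]$, and $R_0\ge1$. So polynomially many simulations estimate this expectation within $R_0/3$ with probability at least $0.9$. Rounding the parameters to polynomially many bits has negligible effect.

If the expectation exceeded $2R_0$ for all large $F$ with $\alpha(F)\ge n^{0.9}$, this test would distinguish the two cases. Hence there are arbitrarily large $F$ with $\alpha(F)\ge n^{0.9}$ for which it is at most $\bar R=2R_0$.

*The algorithm is slow on these graphs.* Since $m\pi_j\delta_j\ge\varepsilon\beta h_j^2/M$,

$$\bar Y_j\le\frac{40M^2d\log^p(16K)}{\beta h_j^2},\qquad\bar Y_j\delta_{j+1}^2\le\frac{40M^2\lambda\log^p(16K)}{D^2}.$$

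Condition (11) follows from $M\le\log n$, $\lambda=O(\log^2n)$ and $\beta h_M^2\ge n$. By Lemma 9, some $\nu_\theta^v$ has regret at least $Md\eta/4$. This instance has $H\le\alpha(G)/\eta\le2n/\eta$ and $\Delta_w\le3\eta$, so its benchmark is at most $5d\eta$. The ratio is therefore at least $M/20=\Omega(\log K/\log\log K)$, although $P(G,w)=O(1)$. ∎
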